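# One envelope component per response: optimal prediction in normal regressions with small noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood-based predictor envelope has been observed to predict well with a single component, even when partial least squares (PLS) needs many. We explain this for normal linear regressions with small noise. We give a finite-sample expansion of the prediction risk of the envelope estimator with one component per response, and a lower bound for every equivariant estimator at the same regression. For one response and relevant eigenvalues of comparable size, the two agree asymptotically, constant included, under two conditions: an effective number of predictors is $o(n)$, and the signal-to-noise ratio is of larger order than the number of observations per effective parameter. The true envelope dimension is unrestricted, nothing is tuned, and the condition on the signal is sharp. The results extend to several responses of comparable strength. We also give regressions in which this estimator is optimal while PLS, with any number of components, is worse by a factor at least of order $p^{1/3}$.

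## 1 Introduction

Calibration problems in chemometrics ask for predictions of a few responses $y\in\mathbb R^r$ from many collinear predictors $x\in\mathbb R^p$, and the linear relation between them is often very strong. PLS is the standard tool. Building on Helland (1990, 1992), Cook, Helland and Su (2013; hereinafter CHS) showed that PLS estimates a subspace, the predictor envelope, and proposed estimating that subspace by maximum likelihood.

Their efficiency theory takes $p$ fixed and the number of fitted components equal to the true envelope dimension $m$. One of their main empirical findings lies outside that theory: the likelihood-based estimator with *one* component typically predicted better than PLS with *any* number. Rimal, Almøy and Sæbø (2019) also found that envelope methods need very few components. Standard likelihood theory does not account for this, since a one-component fit is misspecified whenever $m>1$.

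The goal of this article is to show that, when the noise is small, this misspecified fit is an optimal predictor. To describe the simplest case, take a normal regression with one response, coefficient vector $\beta$, error variance $\sigma^2$, and predictor covariance matrix $\Sigma$ with eigenvalues $\lambda_j$. Suppose that the relevant eigenvalues, those whose eigenspaces are not orthogonal to $\beta$, have bounded ratios. Put
$$
\tau^2=\frac{\sigma^2}{\beta^T\Sigma^{-1}\beta},\qquad d=\sum_{j=1}^p\frac{\lambda_j^2}{\lambda_j^2+\tau^2}.
$$
If $p/n\to0$ and $\beta^T\Sigma\beta/\sigma^2\gg n/d$, then the one-component envelope estimator has excess prediction error $\{1+o(1)\}\sigma^2d/n$. No estimator that respects rotations of $x$ and rescaling of $y$ has a smaller leading term. This covers PLS, ridge regression, principal component regression and the envelope estimator of the correct dimension, with tuning parameters that are cross validated or fixed at their best values. There is no condition on $m$ or on the other eigenvalues. The general results allow $p>n$.

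Earlier work gives different kinds of information. Cook and Forzani (2019) obtained rates for PLS prediction as $n,p\to\infty$. Jacobson and Kwon (2025) derived limiting risks for envelope-type estimators built from principal components. Jacobson and Zou (2021) found that a fitted envelope can use far more degrees of freedom than it has components, which agrees with the role of $d$ here. Equivariant prediction in the PLS model was pursued by Helland, Sæbø and Tjelmeland (2012). Small-noise asymptotics were used by Kadane (1971) in econometrics and by Nadler and Coifman (2005) for PLS.

The closest optimality results concern spectral filters. Lecoiu, Mukherjee and Sur (2026) and Lu, Goodhill and Hu (2026) approach the risk of the best filter by cross validation when $p$ is proportional to $n$. Dang, Patil and Rinaldo (2026) show, in a measurement error model, that a tuned filter is optimal at each instance among deterministic filters, up to constant factors. Our regime is different. In it we obtain the exact constant of a vanishing risk, compare with all equivariant estimators, and attain the bound with no tuning or risk estimation.

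Section 2 sets out the estimator and the quantities that govern it. Section 3 gives the lower bound and the risk expansion. Section 4 considers other numbers of components and makes the comparison with PLS. A discussion is given in Section 5, and proofs are in Appendix A. References to numbered items in CHS are to the manuscript of December 2012.

For matrices, $|A|$ is the determinant, $\|A\|$ the Frobenius norm and $\|A\|_{\rm op}$ the operator norm. For $A\succeq0$ we write $\|B\|_A=\|A^{1/2}B\|$, with inner product $\langle\cdot,\cdot\rangle_A$. The $a$-th column of $B$ is $B_a$, and $P_B$ is the orthogonal projection onto ${\rm span}(B)$. A matrix $G$ is semi-orthogonal if $G^TG=I$.

## 2 Envelope estimators with few components

### 2.1 The model and the estimators

Throughout,
$$
y=\mu+\beta^T(x-\mu_x)+\varepsilon, \tag{1}
$$
where $x\sim N_p(\mu_x,\Sigma)$ and $\varepsilon\sim N_r(0,\Psi)$ are independent, $\Sigma$ and $\Psi$ are positive definite, and $\beta$ has rank $r$. All parameters are unknown. The envelope is the smallest reducing subspace of $\Sigma$ that contains ${\rm span}(\beta)$. Its dimension $m$ may equal $p$.

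We observe $n+1$ independent cases and consider estimators that are unaffected by shifts of $x$ and $y$. Orthogonal contrasts then reduce the data to $Y=X\beta+E$, with $n$ independent rows of mean zero. Let $S=X^TX/n$, $S_{xy}=X^TY/n$ and $S_y=Y^TY/n$. We measure excess prediction error in units of the noise:
$$
{\rm loss}(B)={\rm tr}\{\Psi^{-1}(B-\beta)^T\Sigma(B-\beta)\},\qquad {\rm risk}(B)=\mathbb E\min\{{\rm loss}(B),1\}.
$$
The risks of interest tend to zero. Capping the loss at 1 strengthens the lower bounds, and Theorem 3.2 bounds its effect on the upper bounds for the estimator of CHS.

Fix $\gamma\in(0,1)$. Let $\mathcal V$ be the span of the leading $q=\min(p,\lfloor\gamma n\rfloor)$ eigenvectors of $S$, and let $S^-$ be the inverse of $S$ on $\mathcal V$. For $k\le q\le n-r$, let $\widehat G$ be a global minimizer of
$$
L(G)=\log|G^T(S-S_{xy}S_y^{-1}S_{xy}^T)G|+\log|G^TS^-G| \tag{2}
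$$
over semi-orthogonal $p\times k$ matrices with columns in $\mathcal V$, and set
$$
\widehat\beta_k=\widehat G(\widehat G^TS\widehat G)^{-1}\widehat G^TS_{xy}.
$$
When $p\le\gamma n$ this is exactly the estimator of CHS (Section 4.5) with $k$ components. Otherwise it is that estimator after a principal component reduction, a device also used by Rimal et al. (2019).

Our main object is $\widehat\beta_r$. For a $p\times r$ matrix $B$ with columns in $\mathcal V$, write
$$
\widehat\Psi(B)=\tfrac1n(Y-XB)^T(Y-XB),\quad N_1(B)=B^TSB,\quad N_0(B)=B^TB,\quad N_{-1}(B)=B^TS^-B.
$$
If $B$ has rank $r$, let
$$
F(B)=\log|\widehat\Psi(B)|+\log|N_{-1}(B)|+\log|N_1(B)|-2\log|N_0(B)|. \tag{3}
$$

**Proposition 2.1.** *We have $\log|\widehat\Psi(\widehat\beta_r)|\le\inf F$. If $\widehat\beta_r$ has rank $r$, then it minimizes $F$.*

Thus fitting $r$ components penalizes the coefficient matrix without confining it to a fixed subspace of $\mathcal V$. Informally, when $r=1$ and the noise is small, the last two terms of (3) hardly vary among vectors that fit well. What remains is the product of the residual variance and $B^TS^-B$. Its minimizer shrinks least squares by the factor $\ell^2/(\ell^2+\widehat\tau^2)$ at a sample eigenvalue $\ell$, where $\widehat\tau^2=\widehat\Psi/N_{-1}$.

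Minimizing such a product is Regińska's (1996) rule for choosing a Tikhonov parameter. Dimension-free expansions for a related estimator, with a parameter chosen by the user, were given by Noskov, Puchkin and Spokoiny (2025). We will show that the envelope likelihood selects both the optimal form of shrinkage and the optimal amount.

### 2.2 Summaries of a regression

The loss is invariant, and $\widehat\beta_k$ is equivariant, under nonsingular linear transformations of $y$. To define our summaries we therefore use coordinates in which $\Psi=I_r$ and, with $M_j=\beta^T\Sigma^j\beta$,
$$
M_{-1}={\rm diag}(\tau_1^{-2},\dots,\tau_r^{-2}),\qquad \tau_1\ge\dots\ge\tau_r>0.
$$
Let $\chi$ be an upper bound for $\tau_1/\tau_r$; for one response $\chi=1$. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma$, and define
$$
d=\sum_{a=1}^r\sum_{j=1}^p\frac{\lambda_j^2}{\lambda_j^2+\tau_a^2},\qquad
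D=\sum_{j=1}^p\frac{\lambda_j}{\lambda_j+\tau_1},\qquad
\eta=\tau_1^4\|M_{-3}\|_{\rm op},\qquad
K=\frac{|M_1||M_{-1}|}{|M_0|^2}.
$$

We regard $d$ as the effective number of parameters and $D^2/d$ as the effective number of predictors. Elementary inequalities give $d\le2r\chi^2D$ and $D^2/d\le p$.

The number $\eta$ is a noise-to-signal ratio, and $K\ge1$ measures how far ${\rm span}(\beta)$ is from reducing $\Sigma$. If $r=1$ and the relevant eigenvalues lie within a factor $\kappa$ of each other, then in the original units
$$
K\le\kappa,\qquad \eta\le\kappa^2\sigma^2/(\beta^T\Sigma\beta).
$$

Our two theorems use only these summaries. For some consequences we specialize as follows.

**Definition 2.1.** *A small-noise envelope sequence is a sequence of models (1) with $n\to\infty$, $\Psi=\sigma^2I_r$, $\sigma\to0$, and*
$$
\Sigma=\Gamma\Omega\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T,\qquad\beta=\Gamma\alpha .
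$$
*Here $(\Gamma,\Gamma_0)$ is orthogonal, $\Gamma$ spans the envelope, and $m$, $\Omega$ and $\alpha$ are fixed. The dimension $p$ and the matrix $\Omega_0$ may vary arbitrarily.*

Along such a sequence $K$ and $\tau_1/\tau_r$ are constant, $\tau_a$ is proportional to $\sigma$, and $\eta$ is proportional to $\sigma^2$.

## 3 Optimality with one component per response

### 3.1 A lower bound at every small-noise regression

Call an estimator $\widetilde\beta$ *equivariant* if $\widetilde\beta(XO^T,YA)=O\widetilde\beta(X,Y)A$ for all orthogonal $O$ and nonsingular $A$. Call it *rotation equivariant* if this holds for $A=I_r$. For randomized estimators the identity is required in distribution. When $r=1$, PLS, ridge, principal component and envelope estimators are equivariant, with fixed or cross-validated tuning. When $r>1$, the SIMPLS version of PLS is rotation equivariant.

**Theorem 3.1.** *Assume (1) and $K\eta\le1$. There is a constant $C$, depending only on $r$ and $\chi$, such that every equivariant estimator satisfies*
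$$
{\rm risk}(\widetilde\beta)\ge\frac dn\Big\{1-C\sqrt{K\eta}-C\frac dn\Big\}. \tag{4}
$$
*For a rotation equivariant estimator, (4) holds with $3r^2K/n$ subtracted from its right side.*

The bound holds at the given regression, with no supremum over a class. Any estimator becomes rotation equivariant if we rotate the predictors at random and rotate the answer back. Hence the second assertion also bounds the risk of an arbitrary estimator, averaged over the rotated regressions $(O\Sigma O^T,O\beta)$.

The proof applies the classical information inequality (Lehmann and Casella, 1998) along orbits of the transformation group. Rotated copies of a regression were also used by Dang et al. (2026).

### 3.2 The risk of the envelope estimator

In the coordinates of Section 2.2, let $b$ be the $p\times r$ matrix with columns
$$
b_a=(2\Sigma^{-1}\beta M_0^{-1}-\beta M_1^{-1})_a-\tau_a^2(\Sigma^2+\tau_a^2I)^{-1}\beta_a . \tag{5}
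$$
This is the leading bias of $\widehat\beta_r$.

**Theorem 3.2.** *Assume (1). There are constants $c,C>0$, depending only on $r$, $\chi$ and $\gamma$, such that if $K\eta\le c$ and $D\le cn$, then $\|b\|_\Sigma^2\le C\eta$ and*
$$
\Big|\,{\rm risk}(\widehat\beta_r)^{1/2}-\Big(\frac dn+\|b\|_\Sigma^2\Big)^{1/2}\Big|\le C\Big(\frac Dn+\eta\Big). \tag{6}
$$
*If also $p\le\gamma n$, then $0\le\mathbb E\,{\rm loss}(\widehat\beta_r)-{\rm risk}(\widehat\beta_r)\le CKe^{-cn}$.*

The constants do not involve $p$, $m$, the gaps between eigenvalues or the condition number of $\Sigma$. The variance term in (6) is the leading term of (4), which gives our main conclusion.

**Corollary 3.1.** *Consider a sequence of models (1), with $r$, $\chi$ and $\gamma$ fixed, such that*
$$
K\eta\to0,\qquad n\eta/d\to0,\qquad D^2/(nd)\to0. \tag{7}
$$
*The last condition holds whenever $p/n\to0$. Then ${\rm risk}(\widehat\beta_r)=\{1+o(1)\}d/n$, and*
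$$
\liminf\ {\rm risk}(\widetilde\beta)/{\rm risk}(\widehat\beta_r)\ge1
$$
*for every sequence of equivariant estimators. If also $K/d\to0$, the same holds for rotation equivariant estimators.*

Two small-noise envelope sequences show the range of (7).

First, suppose that ${\rm tr}(\Omega_0)=o(\sigma)$ and $n\sigma^2\to0$. Then $d\to mr$ and $D\to m$, so the risk is asymptotically $mr/n$ for any $p$. This is the risk of least squares on a *known* envelope, obtained here without knowing even its dimension.

Second, suppose that $\Omega_0$ has eigenvalues $j^{-s}$ with $s>1$, and that $p\ge\sigma^{-1/s}$. Then $d$ and $D$ are of order $\sigma^{-1/s}$. Condition (7) holds for $\sigma^{-1/s}\ll n\ll\sigma^{-2-1/s}$, however large $p$ is.

### 3.3 Comparison with the correctly specified envelope

For $r=1$, take $\Omega={\rm diag}(\omega_i)$. The asymptotic covariance matrix of $\widehat\beta_m$ in Proposition 4.4 of CHS corresponds to a risk of $n^{-1}$ times
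$$
m+\sum_j\frac{h_j}{1+h_j},\qquad h_j=\frac1{\sigma^2}\sum_{i=1}^m\frac{\alpha_i^2\omega_i\lambda_j^2}{(\omega_i-\lambda_j)^2}, \tag{8}
$$
where $j$ runs over the eigenvalues of $\Omega_0$. Let $\sigma\to0$. Uniformly for $\lambda_j\le\sqrt\sigma$ we have $h_j\sim\lambda_j^2/\tau_1^2$, and for the other $j$ both quantities tend to infinity. So (8) is asymptotic to $d$. Under (7), one component therefore attains the efficiency bound of the $m$-component model.

The next result shows when the misspecification begins to matter.

**Corollary 3.2.** *Along a small-noise envelope sequence with $m>2r$ and $D^2/(nd)\to0$,*
$$
{\rm risk}(\widehat\beta_r)=\{1+o(1)\}(d/n+c_*\sigma^2),
$$
*where $c_*>0$ depends only on $\Omega$ and $\alpha$. In particular, ${\rm risk}(\widehat\beta_r)\sim d/n$ if and only if $n\sigma^2/d\to0$.*

## 4 The number of components

### 4.1 Envelopes

CHS argued that the envelope estimator is less sensitive than PLS to the number of components. When the eigenvalues of $\Omega_0$ are small, this holds in a strong form.

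**Proposition 4.1.** *Consider a small-noise envelope sequence with $p/n\to0$ and $\|\Omega_0\|_{\rm op}\to0$. For every $k$ with $r\le k\le m$,*
$$
\sigma^{-2}\|\widehat\beta_k-\widehat\beta_r\|_\Sigma^2=O_p(\sigma^2+D^2/n^2).
$$
*If $n\sigma^2/d\to0$, this is $o_p(d/n)$.*

In that case $\widehat\beta_r,\dots,\widehat\beta_m$ are the same estimator to first order. By contrast, under the same conditions univariate PLS with $k<m$ components approaches its population version, which differs from $\beta$ (CHS, Section 3.2). Its loss is then of order $\sigma^{-2}$.

### 4.2 Comparisons with PLS

Corollary 3.1 shows that under (7) univariate PLS cannot improve on one envelope component to first order. It can do much worse, even if its number of components is chosen separately for each sample with knowledge of $\beta$. Let $\widehat\beta_{k,\rm PLS}$ be the least squares fit over ${\rm span}(S_{xy},SS_{xy},\dots,S^{k-1}S_{xy})$.

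**Proposition 4.2.** *Consider a small-noise envelope sequence with $r=1$, $p\to\infty$, $p/n\to0$ and $np\sigma^2\to0$. Let $\Omega_0$ have one eigenvalue $\tau_1p^{1/6}$ and all others equal to $\tau_1p^{-1/2}$. Then $n\,{\rm risk}(\widehat\beta_1)\to m+2$, while for every sequence $t=o(p^{1/3})$,*
$$
\Pr\Big\{\min_{0\le k\le p}\ n\,{\rm loss}(\widehat\beta_{k,\rm PLS})\le t\Big\}\to0 .
$$

Here sampling error in $S$ moves some signal onto the eigenvector of the isolated eigenvalue. With $m$ components PLS misses that signal. With more, the fit is driven by the noise in the many small eigenvalues. The coarseness of whole conjugate gradient steps also motivates the interpolated iterates of Hucker and Reiß (2024).

## 5 Discussion

The envelope likelihood estimates a subspace, and it also regularizes the coefficient matrix. In the small-noise regressions studied here the second function is what matters for prediction, and it does not need the dimension of the subspace. Good prediction with one component is therefore not evidence that $m=1$.

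The results have limits. They assume normality and a coefficient matrix of full column rank, and their constants are not explicit. They concern the global minimizer of (2). For $r=k=1$ this reduces to a one-dimensional search over smallest eigenvalues, because $2\sqrt{uv}=\min_{t>0}(tu+v/t)$.

We have not treated $k>m$, and we make no optimality claim for weak signals. Nor do we identify the exact constant when $D^2/d$ is comparable to $n$. In that range we expect the eigenvalue inflation studied by Dicker and Foster (2013) and Zhao (2026) to contribute.

## Appendix A: Proofs

**Conventions.** Unless stated otherwise, we use the coordinates of Section 2.2 and rescale $x$ so that $\tau_1=1$. This changes none of the losses, nor $d$, $D$, $K$, $\eta$ or $\|b\|_\Sigma$. Constants $C$, and those implied by $\lesssim$, depend only on $r$, $\chi$ and, after Theorem 3.1, $\gamma$.

Let $T={\rm diag}(\tau_a)$ and $U=\Sigma^{-1}\beta$, and assume $\eta\le1$. For a unit vector $v$, the numbers $\mu_j=v^TM_jv$ satisfy $\mu_{-1}\ge1$ and $\mu_{-3}\le\eta$. Hölder's inequality gives $\mu_{-1}^3\le\mu_0^2\mu_{-3}$ and $\mu_{-1}^2\le\mu_1\mu_{-3}$. Hence
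$$
M_0^{-1}\preceq\sqrt\eta\,I,\qquad M_1^{-1}\preceq\eta I,\qquad \|U\|_\Sigma\lesssim1,\qquad\|U\|_{\Sigma^{-1}}\lesssim\sqrt\eta. \tag{9}
$$
Also $\mu_{-1}\le\lambda_1^2\mu_{-3}$, so $\lambda_1\ge1$ and $d,D\ge1/2$.

For semi-orthogonal $G$ and $A\succ0$ we have $(G^TAG)^{-1}\preceq G^TA^{-1}G$. Put
$$
\Lambda(G)=\log|G^T\Sigma G|+\log|G^T\Sigma^{-1}G|.
$$
The eigenvalues of $(G^T\Sigma G)(G^T\Sigma^{-1}G)$ are at least 1 and have product $e^{\Lambda(G)}$. Therefore
$$
\Lambda(G)\ge0,\qquad G^T\Sigma^{-1}G\preceq e^{\Lambda(G)}(G^T\Sigma G)^{-1},\qquad\|\Sigma^{1/2}P_G\Sigma^{-1/2}\|_{\rm op}^2\le e^{\Lambda(G)}. \tag{10}
$$
If $G$ is a basis of ${\rm span}(\beta)$, then $e^{\Lambda(G)}=K$.

**Proposition 2.1.** Let $B_G=G(G^TSG)^{-1}G^TS_{xy}$ and $L_1(G)=\log|G^TSG|+\log|G^TS^-G|\ge0$. Computing the determinant of the sample covariance matrix of $(G^Tx,y)$ in two ways gives
$$
L(G)+\log|S_y|=\log|\widehat\Psi(B_G)|+L_1(G)=\min_a\log|\widehat\Psi(Ga)|+L_1(G). \tag{11}
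$$
If $G$ is $p\times r$ and $a$ is nonsingular, then $F(Ga)=\log|\widehat\Psi(Ga)|+L_1(G)$. Both claims follow. $\square$

**Theorem 3.1.** Take $\Sigma$ diagonal, and let $e_j$ and $\tilde e_a$ be the coordinate vectors of $\mathbb R^p$ and $\mathbb R^r$. Put
$$
\epsilon=\sqrt{K\eta},\qquad\nu=\widetilde\beta-\beta,\qquad w=(1+\|\nu\|_\Sigma^2)^{-1/2},\qquad\pi=\pi(\nu)=w\nu .
$$
Then $\|\pi\|_\Sigma\le1$, $w\ge1-\|\pi\|_\Sigma^2$, and $R:=\mathbb E\|\pi\|_\Sigma^2\le{\rm risk}(\widetilde\beta)$.

*An information inequality.* Let $A$ be a skew-symmetric $p\times p$ matrix and $\Theta$ an $r\times r$ matrix. The data $(Xe^{-tA},Ye^{t\Theta})$ follow (1) with parameters $e^{tA}\beta e^{t\Theta}$, $e^{tA}\Sigma e^{-tA}$ and $e^{t\Theta^T}e^{t\Theta}$. With $M=\Sigma^{-1/2}A\Sigma^{1/2}$ and $V_0=A\beta+\beta\Theta$, the information per observation at $t=0$ is
$$
\mathcal I=\|V_0\|_\Sigma^2+\tfrac12\|M+M^T\|^2+\tfrac12\|\Theta+\Theta^T\|^2\le\|V_0\|_\Sigma^2+\|M\|^2+2\|\Theta\|^2,
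$$
since ${\rm tr}(M^2)={\rm tr}(A^2)\le0$.

By equivariance, $\mathbb E_t\,\pi(e^{-tA}\widetilde\beta e^{-t\Theta}-\beta)$ does not depend on $t$. The integrand and its $t$-derivative are bounded, so we may differentiate at 0. With $\dot l$ the score, this gives
$$
\mathbb E(\dot l\,\pi)=\mathbb E\{V-\pi\langle\pi,V\rangle_\Sigma\},\qquad V=wV_0+A\pi+\pi\Theta .
$$
If $g_{ja}$ is the $(j,a)$ entry of the right side, then $g_{ja}^2\le n\mathcal I\,\mathbb E\pi_{ja}^2$.

*Choice of direction.* For each pair $(j,a)$ take
$$
u=\tau_a^2U_a,\qquad v=(I-P_\beta)e_j,\qquad A=vu^T-uv^T,\qquad\Theta=M_0^{-1}\beta^Te_j\tilde e_a^T .
$$
Since $u^T\beta=\tilde e_a^T$ and $v^T\beta=0$, we have $V_0=e_j\tilde e_a^T$. Also $\|\beta^Te_j\|\le\sqrt{\lambda_j}\|\beta\|_{\Sigma^{-1}}\lesssim\sqrt{\lambda_j}$. From (9) and (10),
$$
\|u\|_\Sigma=\tau_a,\qquad\|u\|_{\Sigma^{-1}}\le\sqrt\eta,\qquad\|\Theta\|\lesssim\sqrt{\eta\lambda_j},
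$$
$$
\|v\|_{\Sigma^{-1}}\le\lambda_j^{-1/2}+C\sqrt{\eta\lambda_j},\qquad\|v\|_\Sigma\le2\sqrt{K\lambda_j}.
$$
It follows that
$$
\|M\|\le\|v\|_{\Sigma^{-1}}\|u\|_\Sigma+\|u\|_{\Sigma^{-1}}\|v\|_\Sigma\le\tau_a\lambda_j^{-1/2}+C\epsilon\lambda_j^{1/2}.
$$
Write $f_{ja}=\lambda_j^2/(\lambda_j^2+\tau_a^2)$, so that $\lambda_j/f_{ja}=\lambda_j+\tau_a^2/\lambda_j$. Using $\|A\pi\|_\Sigma\le\|M\|$, we obtain
$$
\mathcal I\le(1+C\epsilon)\lambda_j/f_{ja},\qquad\|V\|_\Sigma\lesssim(\lambda_j/f_{ja})^{1/2}. \tag{12}
$$
Moreover $|v_j|\le1$ and $|u_j|\le\min(\lambda_j^{-1/2},\sqrt{\eta\lambda_j})$. Hence
$$
|(A\pi+\pi\Theta)_{ja}|\le|v_j|\,\|u\|_{\Sigma^{-1}}+|u_j|\,\|v\|_{\Sigma^{-1}}+\lambda_j^{-1/2}\|\Theta\|\lesssim\sqrt\eta,
$$
and so
$$
g_{ja}\ge1-R-C\sqrt\eta-C(\lambda_j/f_{ja})^{1/2}\,\mathbb E(|\pi_{ja}|\,\|\pi\|_\Sigma). \tag{13}
$$

*Summation.* By the Cauchy–Schwarz inequality, $\sum(f_{ja}\lambda_j)^{1/2}|\pi_{ja}|\le\sqrt d\,\|\pi\|_\Sigma$. Using $g^2\ge2g-1$, (12), (13) and $d\ge1/2$,
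$$
(1+C\epsilon)nR\ge\sum_{j,a}f_{ja}(2g_{ja}-1)\ge d-Cd(R+\epsilon). \tag{14}
$$
Solving for $R$ gives (4).

For a rotation equivariant estimator take $\Theta=0$, so that $V_0=v\tilde e_a^T$. Its $(j,a)$ entry is $1-(P_\beta)_{jj}$, and $\|V_0\|_\Sigma^2\le\lambda_j(1+t_j)$ with $t_j=\|P_\beta e_j\|_\Sigma^2/\lambda_j$. By (10), $\sum t_j\le rK$. Now (12) and (13) hold with $f_{ja}/(1+t_j)$ in place of $f_{ja}$, and with $(P_\beta)_{jj}$ subtracted in (13). The new weights sum to between $d-r^2K$ and $d$, and ${\rm tr}(P_\beta)=r$. So (14) holds with $r^2K+2r^2\le3r^2K$ subtracted from its right side. $\square$

**Theorem 3.2.** The bound on $b$ follows from (5) and (9). For the rest we construct a reference estimator, show that the global minimizer of (3) is close to it, and then use the stationarity equation.

*Step 0: a good event.* Let $H=\Sigma+I$, $\Delta=S-\Sigma$ and $\xi=X^TE/n$. Let $\rho$ be the operator norm of the difference between the sample and population covariance matrices of the normal vector
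$$
(H^{-1/2}x,\ U^Tx,\ M_1^{-1/2}\beta^Tx,\ \varepsilon).
$$
Its covariance matrix has norm of order 1 and trace $\lesssim D$. We use two published facts.

(i) For a centered normal vector with covariance matrix $A$ and any $t\ge1$, the sample covariance matrix is within $C\|A\|_{\rm op}\max(\sqrt{s/n},s/n)$ of $A$ in operator norm, with probability at least $1-e^{-t}$. Here $s=\max(t,{\rm tr}A/\|A\|_{\rm op})$ (Koltchinskii and Lounici, 2017).

(ii) The smallest eigenvalue of a standard Wishart matrix of order $k$, with $N\ge k$ degrees of freedom, is below $(N-k+1)^2/(e^2t^2N)$ with probability at most $t^{-(N-k+1)}$ (Chen and Dongarra, 2005).

By (i), $\mathbb E\rho^4\lesssim(D/n)^2$. Let $Q$ project onto the orthogonal complement of $X\mathcal V+{\rm span}(X\beta)$ in $\mathbb R^n$. It is independent of $E$, has rank at least $(1-\gamma)n-r$, and satisfies $\widehat\Psi(B)\succeq E^TQE/n$ for every $B$ with columns in $\mathcal V$. Note that $n\ge1/(2c)$.

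Fix a small constant $c_1$, as required below, and take $c$ much smaller. By (i) and (ii), there is a $c_2>0$, depending only on $\gamma$, such that the event
$$
\mathcal A=\{\rho\le c_1,\ \ \widehat\Psi(B)\succeq c_2I\text{ for all }B\text{ with columns in }\mathcal V\}
$$
fails with probability at most $Ce^{-2cn}$. In Steps 1–4 we work on $\mathcal A$, and put
$$
\delta=\rho+\sqrt\eta+\sqrt{D/n}.
$$
For a $p\times r$ matrix, $O(s)$ means that its $H$-norm is $\lesssim s$. For an $r\times r$ matrix it refers to the Frobenius norm. On $\mathcal A$,
$$
H/2\preceq S+I\preceq2H,\qquad\|\xi\|_{H^{-1}}+\|\Delta U\|_{H^{-1}}\lesssim\rho,\qquad\|U\|_{H^{-1}}\lesssim\sqrt\eta .
$$
Since $2I\preceq\Sigma+\Sigma^{-1}$, both $U$ and $\beta M_1^{-1/2}$ are $O(1)$.

*Step 1: a reference estimator.* Let $J$ act on $p\times r$ matrices by $(JV)_a=(S^2+\tau_a^2I)^{-1}V_a$, and define $J_0$ in the same way from $\Sigma$. On column $a$, the maps $SJ$ and $-\tau_aJ$ are the real and imaginary parts of $(S+i\tau_aI)^{-1}$. We have $\|H^{1/2}(S+i\tau_aI)^{-1}H^{1/2}\|_{\rm op}\lesssim1$, and the same holds with $\Sigma$ for $S$. Together with the resolvent identity, this gives, for $j=0,1$,
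$$
S^jJV=O(\|V\|_{H^{-1}}),\qquad S^jJV-\Sigma^jJ_0V=O(\rho\|V\|_{H^{-1}}),\qquad S^2JV=V-(JV)T^2. \tag{15}
$$
Since $S_{xy}=S\beta+\xi$ and $\beta=SU-\Delta U$,
$$
JS_{xy}=S^2JU+J(\xi-S\Delta U)=U+O(\delta), \tag{16}
$$
$$
SJS_{xy}=\beta+SJ(\xi-UT^2)+J(\Delta U)T^2. \tag{17}
$$
Let $P$ project onto $\mathcal V$, and put $W=PJS_{xy}$ and $B_0=SW$. Then
$$
SB_0+S^-B_0T^2=PS_{xy}. \tag{18}
$$

The projection $P$ has little effect. If $q<p$, then $\lambda_{q+1}/(1+\lambda_{q+1})\le D/(\gamma n)$. Since $S\preceq\Sigma+\rho H$, the eigenvalues of $S$ on $\mathcal V^\perp$ are $\lesssim\delta$. Hence $(I-P)U=O(\|U\|_{H^{-1}})=O(\delta)$. By (16), $(I-P)JS_{xy}=O(\delta)$ and $(I-P)SJS_{xy}=O(\delta^2)$.

So in all cases $W=U+O(\delta)$, and (15) and (17) give
$$
B_0=\beta+Z-(J_0\beta)T^2+O(\delta^2),\qquad Z=J_0(\Sigma\xi+\Delta UT^2). \tag{19}
$$
In particular $B_0=\beta+O(\delta)$. Since $N_{-1}(B_0)=W^TSW$, the definition of $\rho$ shows that at $B=B_0$,
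$$
\widehat\Psi=I+O(\delta),\qquad M_j^{-1/2}N_jM_j^{-1/2}=I+O(\delta)\quad(j=-1,0,1). \tag{20}
$$

For $h$ with columns in $\mathcal V$, (18) yields the exact expansions
$$
\begin{aligned}
\widehat\Psi(B_0+h)&=\widehat\Psi(B_0)-h^TWT^2-T^2W^Th+h^TSh,\\
N_{-1}(B_0+h)&=N_{-1}(B_0)+h^TW+W^Th+h^TS^-h .
\end{aligned} \tag{21}
$$
In (16), $SJU=O(\sqrt\eta)$ and $J(\xi-S\Delta U)=O(\rho)$. So the Cauchy–Schwarz inequality gives
$$
\|g^TW\|\lesssim\sqrt\eta\,\|g\|_S+\rho\|g\|_{S^-}\qquad(g\in\mathcal V). \tag{22}
$$

*Step 2: the global minimizer is within bounded distance.* Write $B=\widehat\beta_r$ and $h=B-B_0$. By Proposition 2.1 and (20), $|\widehat\Psi(B)|\le e^{F(B_0)}\lesssim K$. Since $\widehat\Psi(B)\succeq c_2I$, its norm is also $\lesssim K$. The matrix $Xh$ is a difference of two residual matrices, so $h^TSh\preceq2\widehat\Psi(B)+2\widehat\Psi(B_0)$. Thus
$$
I+h^TSh\preceq C\widehat\Psi(B),\qquad\sqrt\eta\,\|h\|_S\lesssim\sqrt{K\eta}\le\sqrt c .
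$$
For small $c$ and $c_1$, the second bound, with (9) and (20), gives $N_1(B)\succeq M_1/2$. So $B$ has rank $r$ and minimizes $F$. The same bound, with (20)–(22), gives
$$
N_{-1}(B)\succeq\tfrac12(I+h^TS^-h).
$$
Finally, $N_0(B)\preceq4(M_0+h^Th)$, so by (9), $|N_0(B)|\lesssim|M_0|\,|I+\sqrt\eta\,h^Th|$.

Substituting these four bounds into $F(B)\le F(B_0)$ gives the second inequality in
$$
|I+h^Th|^2\le|I+h^TSh|\;|I+h^TS^-h|\lesssim|I+\sqrt\eta\,h^Th|^2. \tag{23}
$$
The first is the inequality $|A_1^TA_2|^2\le|A_1^TA_1||A_2^TA_2|$, where $A_1$ and $A_2$ stack $I_r$ on $S^{1/2}h$ and on $(S^-)^{1/2}h$.

If $s$ is the largest eigenvalue of $h^Th$, then (23) implies $(1+s)/(1+\sqrt\eta\,s)\lesssim1$, because the corresponding ratios for the other eigenvalues are at least 1. For small $\eta$ this forces $s\lesssim1$. Returning to (23),
$$
w^2:=\|h\|_S^2+\|h\|_{S^-}^2\lesssim1 .
$$
Note that $\|h\|^2\le\|h\|_S\|h\|_{S^-}$, so $h=O(w)$.

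*Step 3: the distance is of order $\delta$.* By (22), the cross terms in (21) are $O(\delta w)$. The quadratic terms are bounded and nonnegative definite. So, in passing from $B_0$ to $B$, the first two terms of (3) together increase by at least $w^2/C-C\delta w$.

By (9), (20) and $\|h^TB_0\|\le\|h\|_S\|B_0\|_{S^-}\lesssim w$,
$$
M_j^{-1/2}\{N_j(B)-N_j(B_0)\}M_j^{-1/2}=O(\sqrt\eta\,w)\qquad(j=0,1).
$$
Hence $0\ge F(B)-F(B_0)\ge w^2/C-C\delta w$, and $w\lesssim\delta$. It follows that $B=\beta+O(\delta)$ and that (20) holds at $B$.

*Step 4: the stationarity equation.* With $\widehat\Psi$ and $N_j$ evaluated at $B$, the vanishing of the gradient of $F$ reads
$$
(SB-PS_{xy})\widehat\Psi^{-1}+S^-BN_{-1}^{-1}+SBN_1^{-1}-2BN_0^{-1}=0 .
$$
Multiply by $\widehat\Psi$ and subtract (18). On $\mathcal V$, the inverse of the map $h\mapsto Sh+S^-hT^2$ is $SJ$. Therefore
$$
h=J(B\Phi)+2SJ(BN_0^{-1}\widehat\Psi)-S^2J(BN_1^{-1}\widehat\Psi),\qquad\Phi=T^2-N_{-1}^{-1}\widehat\Psi=O(\delta).
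$$
Both $\|B-SU\|_{H^{-1}}$ and $\|U\|_{H^{-1}}$ are $\lesssim\delta$. So for any $r\times r$ matrix $\Theta$, (15) gives
$$
J(B\Theta)=O(\delta\|\Theta\|),\qquad SJ(B\Theta)=U\Theta+O(\delta\|\Theta\|),\qquad S^2J(B\Theta)=\beta\Theta+O(\delta\|\Theta\|).
$$
With (9) and (20), this yields $h=2UM_0^{-1}-\beta M_1^{-1}+O(\delta^2)$. Adding (19),
$$
\widehat\beta_r-\beta=Z+b+O(\delta^2)\quad\text{on }\mathcal A. \tag{24}
$$

*Step 5: the risk.* The vectors $\xi_a$ and $\Delta U_a$ are centered and uncorrelated. Their covariance matrices are $\Sigma/n$ and $(\tau_a^{-2}\Sigma+\beta_a\beta_a^T)/n$. Hence
$$
n\,\mathbb E\|Z\|_\Sigma^2=\sum_{j,a}\frac{\lambda_j^4+\tau_a^2\lambda_j^2}{(\lambda_j^2+\tau_a^2)^2}+\|(J_0\beta)T^2\|_\Sigma^2 .
$$
The first term is $d$ and the second is $\lesssim\eta$. So $(\mathbb E\|Z+b\|_\Sigma^2)^{1/2}$ is within $C\sqrt{\eta/n}\lesssim\eta+D/n$ of $(d/n+\|b\|_\Sigma^2)^{1/2}$.

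On the whole sample space $\|Z+b\|_\Sigma\lesssim\delta$, and $s-\min(s,1)\le s^2$ for $s\ge0$. By (24),
$$
\big|\min(\|\widehat\beta_r-\beta\|_\Sigma,1)-\|Z+b\|_\Sigma\big|\lesssim\delta^2+1_{\mathcal A^c}.
$$
The right side has $L^2$ norm $\lesssim D/n+\eta$. This proves (6).

Finally let $p\le\gamma n$, and let $\kappa_n$ be the condition number of the sample covariance matrix of $(\Sigma^{-1/2}x,\varepsilon)$. The inequality $|\widehat\Psi(B)|\le e^{F(\beta)}$ gives
$$
{\rm loss}(B)\le|I+(B-\beta)^T\Sigma(B-\beta)|\le K\kappa_n^{2r}.
$$
By (i) and (ii), $\mathbb E\kappa_n^{4r}\lesssim1$. On $\mathcal A$ the loss is below 1, so the last assertion follows from the Cauchy–Schwarz inequality. $\square$

**Corollary 3.1.** Since $d\lesssim D$, the last condition in (7) gives $D/n\to0$, $d/n\to0$ and $D/n=o(\sqrt{d/n})$. The second condition gives $\|b\|_\Sigma^2\lesssim\eta=o(d/n)$. Now apply Theorems 3.1 and 3.2. $\square$

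**Corollary 3.2.** Keep the original scale of $x$, and rotate $y$ so that $\alpha^T\Omega^{-1}\alpha$ is diagonal. The standardized coefficient matrix is $\Gamma\alpha/\sigma$. With $A_j=\alpha^T\Omega^j\alpha$, formula (5) gives $b=\sigma\Gamma\{b_*+o(1)\}$, where
$$
b_*=2\Omega^{-1}\alpha A_0^{-1}-\alpha A_1^{-1}-\Omega^{-2}\alpha A_{-1}^{-1}.
$$
If $b_*=0$, then ${\rm span}(\alpha,\Omega^{-1}\alpha)$ is invariant under $\Omega^{-1}$, so $m\le2r$. Hence $c_*=\|b_*\|_\Omega^2>0$. The right side of (6) is $o(\sqrt{d/n}+\sigma)$, which proves the claim. $\square$

**Proposition 4.1.** We first work in the units of Definition 2.1. Let $\Lambda_k$ be the minimum of $\Lambda(\Gamma A)$ over semi-orthogonal $m\times k$ matrices $A$ whose span contains that of $\alpha$.

*The sequence $\Lambda_r,\dots,\Lambda_m$ is strictly decreasing.* Let $A$ attain $\Lambda_k$, where $k<m$, and let $(A,A_\perp)$ be orthogonal. By the partitioned inverse formula,
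$$
\Lambda(\Gamma A)=\log|A^T\Omega A|+\log|A_\perp^T\Omega A_\perp|-\log|\Omega|.
$$
Since ${\rm span}(A)$ does not reduce $\Omega$, the nonnegative definite matrix $V=A_\perp^T\Omega A(A^T\Omega A)^{-1}A^T\Omega A_\perp$ is nonzero. Some unit eigenvector $v$ of $A_\perp^T\Omega A_\perp$, with eigenvalue $\omega$, therefore has $v^TVv>0$. Appending $A_\perp v$ to $A$ changes $\Lambda$ by $\log(1-v^TVv/\omega)<0$.

*The fitted subspace stays near the envelope.* Write $G=\widehat G$ and $B=\widehat\beta_k=Ga$. Since $p/n\to0$, the sample covariance matrix of $(\Sigma^{-1/2}x,\varepsilon/\sigma)$ is $I+o_p(1)$ in operator norm. Comparing $G$ in (11) with a subspace that attains $\Lambda_k$ gives
$$
\log|I+\sigma^{-2}(B-\beta)^T\Sigma(B-\beta)|+\Lambda(G)\le\Lambda_k+o_p(1). \tag{25}
$$
By passing to subsequences we may treat the remainder as a deterministic $o(1)$.

Choose the basis $G$ so that $G^T\Sigma G$ is diagonal. Along a further subsequence write $G=(G_1,G_2)$, where $G_1$ has $k'$ columns, $G_1^T\Sigma G_1$ has a positive definite limit, $\Gamma^TG_1\to A$, and $G_2^T\Sigma G_2\to0$. Then $\Gamma^TG_2\to0$. By (10), $G_1^T\Sigma^{-1}G_1$ is bounded. Since $\|\Omega_0\|_{\rm op}\to0$, we get $\Gamma_0^TG_1\to0$, so $A$ is semi-orthogonal.

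By (25), $\|B-\beta\|_\Sigma\to0$. Since $P_GB=B$, (10) gives $\|\beta-P_G\beta\|_\Sigma\to0$. Hence $\alpha=AA^T\alpha$.

Let $\widetilde G=G_1-G_2(G_2^T\Sigma^{-1}G_2)^{-1}G_2^T\Sigma^{-1}G_1$. Since $(G_2^T\Sigma^{-1}G_2)^{-1}\preceq G_2^T\Sigma G_2\to0$, we have $\widetilde G-G_1\to0$. Also
$$
\Lambda(G)=\Lambda(G_2)+\log|G_1^T\Sigma G_1|+\log|\widetilde G^T\Sigma^{-1}\widetilde G| .
$$
Using $\Sigma^{-1}\succeq\Gamma\Omega^{-1}\Gamma^T$, we find $\liminf\Lambda(G)\ge\Lambda(\Gamma A)\ge\Lambda_{k'}$. By (25) and strict monotonicity, $k'=k$ and equality holds in the limit throughout. Thus $\|B-\beta\|_\Sigma=o(\sigma)$, $G^T\Sigma^{-1}G\to A^T\Omega^{-1}A$ and $a\to A^T\alpha$.

Every subsequence has such a further subsequence. In the normalized units of this appendix, we conclude that
$$
\widehat\Psi(B)=I+o_p(1),\qquad N_{-1}(B)=M_{-1}+o_p(1),\qquad\Theta:=G^TS^{-1}G=O_p(\sqrt\eta).
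$$

*The stationarity equation.* By (11), the pair $(G,a)$ minimizes $\log|\widehat\Psi(Ga)|+L_1(G)-2\log|G^TG|$ over all $a$ and all $G$ of rank $k$. Differentiate in $G$ and multiply on the right by $\Theta a$:
$$
(SB-S_{xy})\widehat\Psi^{-1}N_{-1}+S^{-1}B=V,\qquad V=2G\Theta a-SG(G^TSG)^{-1}\Theta a .
$$
Since $(G^TSG)^{-1}\preceq\Theta$ and $a^T\Theta a=N_{-1}$, we have $\|V\|_{S^{-1}}^2\le9\,{\rm tr}(a^T\Theta^3a)=O_p(\eta)$.

Define $B_0$, $h$, $w$, $\Phi$ and $\delta$ as in the proof of Theorem 3.2. Step 1 of that proof applies with probability tending to one. Subtracting (18) gives
$$
Sh+S^{-1}hT^2=(W+S^{-1}h)\Phi+VN_{-1}^{-1}\widehat\Psi .
$$
Take the trace inner product with $h$ and use (22):
$$
w^2\lesssim\|\Phi\|(\delta w+w^2)+O_p(\sqrt\eta)\,w .
$$
Since $\Phi=o_p(1)$, we get $w=O_p(\|\Phi\|\delta+\sqrt\eta)=O_p(\delta)$. Then (20)–(22) give $\Phi=O_p(\delta)$, and so $w=O_p(D/n+\sqrt\eta)$. The matrix $B_0$ does not depend on $k$, and the result follows because $D^2\le pd$. $\square$

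**Proposition 4.2.** In normalized units, take $\Sigma$ diagonal. Its first $m$ eigenvalues are of order $1/\sigma\gg p$, the next is $p^{1/6}$, and the rest are $p^{-1/2}$. Because $m$ is the envelope dimension and $r=1$, the eigenvalues of $\Omega$ are distinct and the first $m$ coordinates of $\beta$ are nonzero. We have $d\to m+2$, and (7) holds. This proves the first claim.

Let $(\ell_j,v_j)$ be the eigenpairs of $S$. Since $\widetilde S=\Sigma^{-1/2}S\Sigma^{-1/2}$ is $I+o_p(1)$ in operator norm, $\ell_j/\lambda_j=1+o_p(1)$ uniformly in $j$. Put
$$
a_j=\sqrt{n\ell_j}\,v_j^T\beta,\qquad g_j=\sqrt{n/\ell_j}\,v_j^T\xi,\qquad z_j=a_j+g_j .
$$
The $g_j$ are independent standard normal variables. For $j\le m$, the eigenvector $v_j$ is consistent up to sign, so $|z_j|$ is of exact order $\sqrt n/\sigma$.

For the other $j$ we use $\beta=SU-\Delta U$. With $\zeta=\sqrt n\,\Sigma^{-1/2}\Delta U$ and $u_j=\ell_j^{-1/2}\Sigma^{1/2}v_j$,
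$$
a_j=\ell_j^2\sqrt{n/\ell_j}\,v_j^TU-\ell_j\,\zeta^Tu_j .
$$
Here $\sum_jn(v_j^TU)^2/\ell_j=O_p(n\eta)=o_p(1/p)$ and $\mathbb E\|\zeta\|^2=p+1$. The matrix with columns $u_j$ has singular values $1+o_p(1)$. Hence $\sum_{j>m+1}a_j^2=O_p(1)$.

The eigenvector equation gives
$$
(\ell_{m+1}\Sigma^{-1}-I)u_{m+1}=(\widetilde S-I)u_{m+1}=o_p(1).
$$
So the first $m$ coordinates of $u_{m+1}$ are $o_p(1)$, and its last $p-m-1$ coordinates have norm $o_p(p^{-2/3})$. It follows that $|z_{m+1}|/p^{1/6}=|\zeta_{m+1}|+o_p(1)$. The variable $\zeta_{m+1}$ is a normalized sum of products of independent standard normal variables, so it is asymptotically $N(0,1)$.

Now $\widehat\beta_{k,\rm PLS}=\{I-\phi(S)\}S^{-1}S_{xy}$ for a polynomial $\phi$ of degree at most $k$ with $\phi(0)=1$. The normal equations state that
$$
\sum_j\ell_j\psi(\ell_j)\phi(\ell_j)z_j^2=0\quad\text{for every polynomial }\psi\text{ of degree less than }k. \tag{26}
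$$
We may assume $t\to\infty$. If $n\,{\rm loss}(\widehat\beta_{k,\rm PLS})\le t$ and $\widetilde S\preceq2I$, then
$$
\sum_j\{g_j-\phi(\ell_j)z_j\}^2=n\|\widehat\beta_{k,\rm PLS}-\beta\|_S^2\le2t. \tag{27}
$$
We show that, with probability tending to one, (27) fails for every $k$. All remainders below are uniform in $k$.

Suppose $k\le m$. Since $\sqrt t=o(p^{1/6})$, (27) gives $\phi(\ell_j)=o_p(1)$ for $j\le m+1$. But $\ell_{m+1}/\ell_m\to0$ in probability, so Lagrange interpolation at $0,\ell_1,\dots,\ell_m$ gives $\phi(\ell_{m+1})=1+o_p(1)$. This is a contradiction.

Suppose $k>m$. In (26) take $\psi(\ell)=\prod_{i\le m}(1-\ell/\ell_i)$. It vanishes at the first $m$ eigenvalues and is $1+o_p(1)$ at the others. Over $j>m+1$, both $(z_j)$ and $(\phi(\ell_j)z_j)$ are within $o_p(\sqrt p)$ of $(g_j)$ in Euclidean norm. These terms therefore sum to $\sqrt p\,\{1+o_p(1)\}$. The term $j=m+1$ is $O_p(p^{1/6}\cdot p^{1/6}\cdot\sqrt t)=o_p(\sqrt p)$. This contradicts (26). $\square$
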